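\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Single-Block Proof of the Corrected Capacity-Equivocation Region of the
Degraded Broadcast Channel with Causal Side Information and Noiseless Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai, Vinck, Zhuang and Luo stated the capacity-equivocation region of the
finite-alphabet, physically degraded broadcast channel with a common message, a
confidential message, causal side information, and noiseless feedback from the
stronger receiver. We show that their statement is false in general: the
equivocation bound $H(Y|Z)$ must be replaced by $H(Y|Z,U)$, where $U$ carries the
common message. Their outer bound, their region at common rate zero and their
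secrecy capacity remain valid.

We prove the whole corrected region, for randomized encoders and normalized
equivocation, by a short direct argument. The code is a superposition code in which
every symbol of the upper layer is drawn afresh for every possible feedback history.
It uses a single block, and no secret key, binning, coloring lemma or message
splitting. The equivocation follows from Jensen's inequality and the drift of a
random walk.
\end{abstract}

\begin{IEEEkeywords}
Capacity-equivocation region, causal side information, code tree, degraded broadcast
channel, noiseless feedback.
\end{IEEEkeywords}

\section{Introduction}\label{secI}

Wyner \cite{Wy} found the trade-off between the rate of a message and the
equivocation of a wiretapper who sees a degraded copy of the channel output.
Csisz\'ar and K\"orner \cite{CK} removed the degradedness assumption and added a
common message, which both receivers must decode. In both works, secrecy comes from
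giving each confidential message a bin of codewords.

Ahlswede and Cai \cite{AC} showed that noiseless feedback from the legitimate
receiver raises the secrecy capacity of a physically degraded wiretap channel to
$\max\min\{I(X;Y),H(Y|Z)\}$. Their method, for which see also \cite{DL}, works over
many blocks. One part of the message is protected by Wyner's binning. The other part
is encrypted with a key, which a balanced coloring lemma extracts from the previous
output block. Keys are also the basis of the schemes for rate-limited feedback
\cite{AFJK}, for causal state information \cite{CE}, and for the two together
\cite{CC}. For the Gaussian channel, linear feedback coding gives secrecy without a
key \cite{GBP}.

Coding with causal side information goes back to Shannon \cite{Sh58}, and Steinberg
\cite{St} extended it to the degraded broadcast channel. Dai, Vinck, Zhuang and Luo
\cite{DVZL} added confidentiality and feedback to Steinberg's model. Their main
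result \cite[Theorem 7]{DVZL}, the only one of their theorems that claims an exact
region, concerns causal side information with feedback. Its proof combines
superposition coding, block Markov coding and a feedback key.

The present paper gives a simpler proof of that theorem, after a necessary
correction. \emph{As printed, the theorem is false}, because it overlooks what the
degraded receiver learns by decoding the common message. Theorem~\ref{T1} gives the
true region for every channel of the model. Theorem~\ref{T2} gives a counterexample
to the printed region and recovers its converse, its section at common rate zero and
its secrecy capacity. Dai, Ma and Fang \cite{DMF} continued the work of \cite{DVZL}.
We have not been able to consult their text, and we claim no priority for the
corrected formula. A similar conditioning occurs in an outer bound for a related
model \cite[Theorem 4]{DYM}.

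The simplification is in the direct part. Each message pair gets a tree whose nodes
are the feedback histories and whose labels are random. The legitimate receiver knows
which branch was taken, so it faces an ordinary random code. For the degraded
receiver, the likelihood of the message is a sum over all branches. Once a branch
leaves the true one, its labels are fresh and average out. What remains is a sum of
$N+1$ terms along the true branch, controlled by a random walk. This one computation
(Lemma~\ref{L2}) replaces the wiretap code, the key extraction and the analysis of
dependence between blocks. With no state and no common message, it also proves the
formula of Ahlswede and Cai for normalized equivocation.

Several ingredients are borrowed. Superposition is due to Cover \cite{Co}, threshold
decoding is as in \cite{Sh57}, and randomization by a prefix channel is from
\cite{CK}. Random code trees are a standard tool for reliability under feedback
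\cite{PWG}. Jensen's inequality conditioned on the transmitted codeword is used in
channel resolvability \cite{Ha,HK}. Sorting branches by the point where they leave a
distinguished one is the spine method for branching random walks \cite{Ly}. The
converse is the usual one for degraded channels with feedback \cite{EG,AC,DVZL}, with
the common message kept in the conditioning. What we have not seen elsewhere is that
a random code tree by itself attains the optimal equivocation.

We keep the letters of \cite{DVZL}. All alphabets are finite, logarithms are binary,
$y^i=(y_1,\dots,y_i)$, $y^0$ is the empty word, and $[x]^+=\max\{x,0\}$. Marginals and
conditionals of a distribution $p$ are also written $p$.

Section~\ref{secII} defines the model and states the results. Section~\ref{secIII}
evaluates the region for a binary channel, and Section~\ref{secIV} concludes. The
proofs of the theorems are in the appendices.

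\section{The Model with Causal Side Information and Feedback}\label{secII}

\subsection{The Model and Its Capacity-Equivocation Region}

\begin{definition}[Channel encoder]
The confidential message $S$ and the common message $T$ are uniform on $\mathcal S$
and $\mathcal T$. The side information $V^N$ is i.i.d.\ with law $p_V$, and $\Omega$
is private randomness of the encoder. These four are independent. The input at time
$i$ is $X_i=f_i(S,T,\Omega,V^i,Y^{i-1})$.
\end{definition}

\begin{definition}[Channels]
Given $(S,T,\Omega,V^N,Y^{i-1})$, the output $Y_i$ of channel 1 has law
$Q_1(\cdot|X_i,V_i)$. Given $(S,T,\Omega,V^N,Y^N)$, the output $Z^N$ of channel 2 has
law $\prod_iQ_2(z_i|Y_i)$.
\end{definition}

\begin{definition}[Decoders]
Receiver 1 estimates $(S,T)$ from $Y^N$, with error probability $P_{e1}$. Receiver 2
estimates $T$ from $Z^N$, with error probability $P_{e2}$. Its equivocation is
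$\Delta=\frac1NH(S|Z^N)$. Both receivers know the code.
\end{definition}

\begin{definition}[Achievable triple]
A nonnegative triple $(R_0,R_1,R_e)$ is achievable if some sequence of codes of length
$N\to\infty$ satisfies
\[
\tfrac1N\log|\mathcal T|\to R_0,\qquad \tfrac1N\log|\mathcal S|\to R_1,\qquad
\liminf\Delta\ge R_e,\qquad P_{e1}+P_{e2}\to0 .
\]
The set of achievable triples is the capacity-equivocation region $\mathcal R^{(cf)}$.
\end{definition}

Let $\mathcal P$ be the set of distributions of $(U,K,V,X,Y,Z)$ of the form
\[
p(u,k)\,p_V(v)\,p(x|u,k,v)\,Q_1(y|x,v)\,Q_2(z|y).
\]
The next theorem is proved in Appendix~\ref{appA}.

\begin{theorem}\label{T1}
The region $\mathcal R^{(cf)}$ equals the set $\mathcal R^*$ of triples that satisfy,
for some $p\in\mathcal P$,
\begin{equation}\label{region}
0\le R_0\le I(U;Z),\qquad 0\le R_e\le R_1\le I(K;Y|U),\qquad R_e\le H(Y|Z,U).
\end{equation}
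\end{theorem}

\begin{remark}\label{R1}
Two points complete the statement.
\begin{itemize}
\item With $d=|\mathcal V|(|\mathcal X|-1)$, it suffices to take $|\mathcal U|\le d+3$
and $|\mathcal K|\le d+1$, and so $\mathcal R^*$ is compact. See Appendix~\ref{appB}.
\item In \cite{DVZL} the encoder is written as a mapping without $\Omega$, but the
code constructed there draws $X_i$ at random from $p(x|u,k,v)$. Our code randomizes in
the same way and in no other. Our converse, and hence the counterexample below, applies
to deterministic and randomized encoders alike.
\end{itemize}
\end{remark}

\subsection{Comparison with the Region of Dai, Vinck, Zhuang and Luo}

Let $\mathcal R'$ be defined like $\mathcal R^*$, with $H(Y|Z)$ in place of
$H(Y|Z,U)$. Theorem 7 of \cite{DVZL} asserts that $\mathcal R^{(cf)}=\mathcal R'$. The
following comparison is proved in Appendix~\ref{appC}.

\begin{theorem}\label{T2}
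(i) For every channel of the model, $\mathcal R^{(cf)}\subseteq\mathcal R'$. The two
regions have the same projection on $(R_0,R_1)$ and the same section at $R_0=0$. In
particular, the secrecy capacity is
\[
C_s^{(cf)}:=\max\{R:(0,R,R)\in\mathcal R^{(cf)}\}
=\max_{p\in\mathcal P}\min\{I(K;Y|U),H(Y|Z)\}.
\]
(ii) Let $V$ be constant, let $Y=X$ be binary, and let channel 2 erase its input with
probability $\frac12$. Then $(\frac14,\frac12,\frac12)$ lies in $\mathcal R'$ but is
not achievable.
\end{theorem}

\begin{remark}
The discrepancy has a simple source and one further consequence.
\begin{itemize}
\item The argument in \cite[Appendices F and H]{DVZL} leaves receiver 2 with about
$2^{NH(Y|Z)}$ candidates for the previous output block. But that receiver has decoded
$u^N$, and only about $2^{NH(Y|Z,U)}$ candidates are jointly typical with
$(u^N,z^N)$.
\item For constant $V$, the causal and noncausal models coincide, and the noncausal
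inner bound \cite[Theorem 5]{DVZL} reduces to $\mathcal R'$. So part (ii) refutes that
bound too. We do not otherwise treat noncausal side information or the models without
feedback.
\end{itemize}
\end{remark}

\section{A Binary Example}\label{secIII}

The example of \cite[Section IV]{DVZL} has a uniform binary state and
\[
Y=X\oplus V\oplus E_1,\qquad Z=Y\oplus E_2,
\]
where $E_1,E_2$ are independent Bernoulli noises with parameters
$\alpha,\beta\in[0,\frac12]$. Only the secrecy capacity is computed there. Write $h$
for the binary entropy and $b*\beta=b(1-\beta)+(1-b)\beta$. We show that
$\mathcal R^{(cf)}$ consists of the nonnegative triples such that, for some
$b\in[\alpha,\frac12]$,
\begin{equation}\label{binary}
R_0\le1-h(b*\beta),\qquad R_e\le R_1\le h(b)-h(\alpha),\qquad
R_e\le h(b)+h(\beta)-h(b*\beta).
\end{equation}

For any $p\in\mathcal P$ we have $H(Y|U)\ge H(Y|U,K)\ge H(Y|X,V)=h(\alpha)$. Hence
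$H(Y|U)=h(b)$ for some $b\in[\alpha,\frac12]$, and $I(K;Y|U)\le h(b)-h(\alpha)$.
Mrs.\ Gerber's lemma \cite{WZ} says that $H(Y|U)=h(b)$ implies
$H(Y\oplus E_2|U)\ge h(b*\beta)$ when $E_2$ is independent of $(U,Y)$. The other two
bounds now follow from
\[
I(U;Z)\le1-H(Z|U),\qquad H(Y|Z,U)=h(b)+h(\beta)-H(Z|U).
\]
All three are attained by a uniform bit $U$, $K=U\oplus E_0$ and $X=K\oplus V$, where
$E_0$ is an independent Bernoulli($\gamma$) bit with $\gamma*\alpha=b$.

Since $h(b)\le h(b*\beta)$, the choice $b=\frac12$ is best when $R_0=0$. This gives
$C_s^{(cf)}=\min\{1-h(\alpha),h(\beta)\}$, as in \cite{DVZL}. For $R_0>0$ the
correction matters here too. Take $\alpha=0$ and $0<\beta<\frac12$. The distribution
above with $\gamma=\beta$ puts $(1-h(\beta*\beta),h(\beta),h(\beta))$ in
$\mathcal R'$. In (\ref{binary}) the first two coordinates force $b=\beta$, and then
$R_e\le2h(\beta)-h(\beta*\beta)<h(\beta)$.

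\section{Conclusion}\label{secIV}

For the physically degraded broadcast channel with causal side information and
noiseless feedback, the equivocation bound is $H(Y|Z,U)$. A single block of a random
superposition code attains the whole region, provided that the upper layer is indexed
by the feedback history. No key has to be extracted from the feedback.

\appendices

\section{Proof of Theorem \ref{T1}}\label{appA}

\subsection{Converse Part}

Consider codes that achieve $(R_0,R_1,R_e)$. Since $H(S|Z^N)\le H(S)$, we have
$R_e\le R_1$. By Fano's inequality, $H(T|Z^N)$ and $H(S|Y^N)$ are $o(N)$. Put
$U_i=(T,Y^{i-1})$. Then
\begin{align*}
H(T)&\le I(T;Z^N)+o(N)\le\sum_iI(U_i,Z^{i-1};Z_i)+o(N)
\overset{(a)}{=}\sum_iI(U_i;Z_i)+o(N),\\
H(S)&\le I(S;Y^N|T)+o(N)=\sum_iI(S;Y_i|U_i)+o(N),\\
H(S|Z^N)&\le H(T|Z^N)+H(Y^N|Z^N,T)+H(S|Y^N)\le\sum_iH(Y_i|Z_i,U_i)+o(N),
\end{align*}
where (a) holds because $Z^{i-1}$ is independent of $(T,Z_i)$ given $Y^{i-1}$.

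Let $J$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Set
$U=(J,U_J)$, $K=S$ and $(V,X,Y,Z)=(V_J,X_J,Y_J,Z_J)$. By causality, $V_i$ is
independent of $(S,T,Y^{i-1})$, so the joint law is in $\mathcal P$. The three final
sums are at most $NI(U;Z)$, $NI(K;Y|U)$ and $NH(Y|Z,U)$, respectively. Hence
$([R_0-\eta]^+,[R_1-\eta]^+,[R_e-\eta]^+)\in\mathcal R^*$ for every $\eta>0$. As
$\mathcal R^*$ is closed (Appendix~\ref{appB}), it contains $(R_0,R_1,R_e)$.

\subsection{Direct Part}

Let $p\in\mathcal P$ and $(R_0,R_1,R_e)$ satisfy (\ref{region}). We may assume that
\begin{equation}\label{tight}
R_1=I(K;Y|U).
\end{equation}
Indeed, use an independent coin to keep $K$ with probability $\lambda$, and replace it
by an erasure symbol otherwise. The new joint law is in $\mathcal P$, the law of
$(U,Y,Z)$ is unchanged, and $I(K;Y|U)$ is multiplied by $\lambda$. A suitable
$\lambda\in[0,1]$ gives (\ref{tight}).

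\subsubsection{Code Construction}
Put $\delta=N^{-1/3}$, $|\mathcal T|=\lceil2^{N(R_0-2\delta)}\rceil$ and
$|\mathcal S|=\lceil2^{N(R_1-2\delta)}\rceil$. The random code-book $C$ consists of
words and labels.

\begin{itemize}
\item \textbf{(Words)} Draw all the symbols $u_i(t)$, for $t\in\mathcal T$ and
$1\le i\le N$, independently from $p(u)$.

\item \textbf{(Labels)} For every $s$, $t$, $1\le i\le N$ and every history
$y^{i-1}\in\mathcal Y^{i-1}$, draw a label $k(s,t,y^{i-1})$ from $p(k|u_i(t))$. Given
the words, all labels are independent.

\item \textbf{(Encoding)} To send $(s,t)$, at time $i$ set $U_i=u_i(t)$ and
$K_i=k(s,t,Y^{i-1})$, and draw $X_i$ from $p(x|U_i,K_i,V_i)$.

\item \textbf{(Decoding)} Define the likelihood ratios
\[
A_Z(t)=\prod_i\frac{p(Z_i|u_i(t))}{p(Z_i)},\quad
A_Y(t)=\prod_i\frac{p(Y_i|u_i(t))}{p(Y_i)},\quad
B(s,t)=\prod_i\frac{p(Y_i|u_i(t),k(s,t,Y^{i-1}))}{p(Y_i|u_i(t))}.
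\]
Receiver 2 outputs the unique $t$ with $A_Z(t)\ge2^{N(R_0-\delta)}$. Receiver 1 finds
the unique $\hat t$ with $A_Y(\hat t)\ge2^{N(R_0-\delta)}$, and then the unique $s$
with $B(s,\hat t)\ge2^{N(R_1-\delta)}$. A receiver that finds no unique candidate
outputs a fixed value.
\end{itemize}

Since $V_i$ is independent of the past, the outputs of a fixed code-book $c$ have the
law
\begin{equation}\label{law}
P_c(y^N,z^N|s,t)=\prod_{i=1}^Np\bigl(y_i,z_i\,|\,u_i(t),k(s,t,y^{i-1})\bigr).
\end{equation}

\subsubsection{Proof of Achievability}
Averages over $C$ do not depend on the messages, so we fix the transmitted pair
$(s,t)$ when computing them. Call $\Pi=(U^N,K^N,Y^N,Z^N)$ the \emph{path}. The word
$u^N(t)$ and the $N$ labels $k(s,t,Y^{i-1})$ are the \emph{used} entries of $C$.

\begin{lemma}\label{L1}
The path is i.i.d.\ with law $p(u,k,y,z)$. Given $\Pi$, the unused entries of $C$ are
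distributed as in the construction, with $u^N(t)=U^N$.
\end{lemma}

\begin{IEEEproof}
Fix $(y^N,z^N)$. This determines which entries are used; call their values $u^N$ and
$k^N$. Then $\Pr\{C=c\}$ is $\prod_ip(u_i,k_i)$ times the probability, in the
construction, of the remaining entries given $u^N(t)=u^N$. Multiplying by (\ref{law})
turns the first factor into $\prod_ip(u_i,k_i,y_i,z_i)$ and leaves the second
unchanged.
\end{IEEEproof}

\emph{Error probability.} By Lemma~\ref{L1}, the logarithms of $A_Z(t)$, $A_Y(t)$ and
$B(s,t)$ are sums of $N$ bounded i.i.d.\ terms. The means of these terms are
$I(U;Z)\ge R_0$, $I(U;Y)\ge I(U;Z)\ge R_0$ and $I(K;Y|U)=R_1$. By Chebyshev's
inequality, each ratio misses its threshold with probability $O(1/(N\delta^2))$.

For $t'\ne t$ and $s'\ne s$, Lemma~\ref{L1} shows that $A_Z(t')$, $A_Y(t')$ and
$B(s',t)$ have mean $1$ given $\Pi$. By Markov's inequality and the union bound, each
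of the three tests accepts some wrong candidate with probability at most
$2^{-N\delta}$. Therefore
\begin{equation}\label{error}
\E[P_{e1}+P_{e2}]=O(N^{-1/3}).
\end{equation}

\emph{Equivocation.} Let $L(c)$ be the value of $I(S;Z^N|T)$ for the code-book $c$, and
put $\mu=I(K;Y|U)-H(Y|Z,U)$.

\begin{lemma}\label{L2}
$\E L(C)\le N[\mu]^++O(\sqrt N)$.
\end{lemma}

\begin{IEEEproof}
Summing (\ref{law}) over the first output gives
\begin{equation}\label{Lambda}
\Lambda:=\frac{P_C(Z^N|s,t)}{\prod_ip(Z_i|U_i)}
=\sum_{y^N}\prod_{i=1}^N
\frac{p\bigl(y_i,Z_i\,|\,U_i,k(s,t,y^{i-1})\bigr)}{p(Z_i|U_i)} .
\end{equation}
We have $\E L(C)\le\E\log\Lambda$, because the difference is the mean relative entropy
of $P_C(\cdot|t)$ with respect to $\prod_ip(\cdot|u_i(t))$. Define
\[
W_j=\sum_{i=1}^j\log\frac{p(Y_i,Z_i|U_i,K_i)}{p(Z_i|U_i)},\qquad 0\le j\le N,
\]
and let $a\ge1$ be the reciprocal of the least positive value of $p(z|u)$.

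Write $\Lambda=\Lambda_0+\dots+\Lambda_N$, where $\Lambda_j$ collects the terms of
(\ref{Lambda}) in which the longest common prefix of $y^N$ and $Y^N$ has length $j$.
Then $\Lambda_N=2^{W_N}$. For $j<N$, the factors of a term of $\Lambda_j$ are of three
kinds.
\begin{itemize}
\item The factors with $i\le j$ have product $2^{W_j}$.
\item The factor with $i=j+1$ has the label $K_{j+1}$, so it is determined by $\Pi$ and
$y_{j+1}$. Its sum over $y_{j+1}$ is at most $1/p(Z_{j+1}|U_{j+1})\le a$.
\item The factors with $i\ge j+2$ have labels at distinct unused nodes, since $y^{i-1}$
is not a prefix of $Y^N$. By Lemma~\ref{L1} they are independent given $\Pi$, with means
$p(y_i,Z_i|U_i)/p(Z_i|U_i)$. Each mean sums to $1$ over $y_i$.
\end{itemize}
Thus $\E[\Lambda_j|\Pi]\le a2^{W_j}$ for every $j$. Jensen's inequality gives
\begin{equation}\label{jensen}
\E\log\Lambda\le\E\log\E[\Lambda|\Pi]\le\log\bigl(a(N+1)\bigr)+\E\max_{0\le j\le N}W_j .
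\end{equation}

By Lemma~\ref{L1}, $W_j$ is a random walk with bounded i.i.d.\ steps. Their mean is
\[
\E\log\frac{p(Y,Z|U,K)}{p(Y,Z|U)}+\E\log p(Y|Z,U)=I(K;Y,Z|U)-H(Y|Z,U)=\mu,
\]
since $(U,K)\to Y\to Z$ is a Markov chain. Let $\sigma^2$ be their variance. Doob's
inequality $\E\max_{j\le N}M_j^2\le4\E M_N^2$, applied to the martingale
$M_j=W_j-j\mu$, yields $\E\max_jW_j\le N[\mu]^++2\sigma\sqrt N$. With (\ref{jensen}),
this proves the lemma.
\end{IEEEproof}

\emph{Choice of a code-book.} Let $G$ be the set of code-books with
$P_{e1}+P_{e2}\le N^{-1/6}$. By (\ref{error}) and Markov's inequality,
$\Pr\{C\in G\}\to1$. Since $L\ge0$, some $c\in G$ has
\[
L(c)\le\frac{\E L(C)}{\Pr\{C\in G\}}\le N[\mu]^++o(N).
\]
For this code-book, $H(S|Z^N)\ge H(S|Z^N,T)=\log|\mathcal S|-L(c)$. By (\ref{tight}),
\[
\liminf\Delta\ge R_1-[R_1-H(Y|Z,U)]^+=\min\{R_1,H(Y|Z,U)\}\ge R_e .
\]
The rates tend to $R_0$ and $R_1$, so the triple is achievable. This proves
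Theorem~\ref{T1}.

\section{Sizes of the Auxiliary Alphabets}\label{appB}

We use the Fenchel--Eggleston--Carath\'eodory theorem \cite[Appendix A]{EK}: a point in
the convex hull of a connected compact subset of $\mathbb R^m$ is a convex combination
of at most $m$ points of that subset. A conditional law $r(x|v)$ has
$d=|\mathcal V|(|\mathcal X|-1)$ free coordinates.

First fix $u$. Map each $r$ to its $d$ coordinates together with the entropy of $Y$
under $p_V\,r\,Q_1$. Apply the theorem to the image of this continuous map, and to the
mixture of the points $r=p(\cdot|u,k,\cdot)$ with weights $p(k|u)$. It shows that $d+1$
values of $K$ suffice to preserve $p(x|u,v)$ and $H(Y|K,U=u)$. Doing this for each $u$
preserves the three information quantities in (\ref{region}). After relabeling, the
same $d+1$ letters serve for all $u$.

Next map each pair $(r(k),r(x|k,v))$ on this alphabet to the $d$ coordinates of the
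induced $r(x|v)$ together with the induced values of $H(Z)$, $I(K;Y)$ and $H(Y|Z)$.
Apply the theorem with the weights $p(u)$. Then $d+3$ values of $U$ suffice to preserve
$p(x|v)$, and hence $H(Z)$, as well as $H(Z|U)$, $I(K;Y|U)$ and $H(Y|Z,U)$.

Both steps keep the distribution in $\mathcal P$. With bounded alphabets, the
distributions form a compact set on which the bounds in (\ref{region}) are continuous.
So $\mathcal R^*$ is compact.

\section{Proof of Theorem \ref{T2}}\label{appC}

(i) Since $H(Y|Z,U)\le H(Y|Z)$, Theorem~\ref{T1} gives
$\mathcal R^{(cf)}\subseteq\mathcal R'$. Taking $R_e=0$ shows that the projections on
$(R_0,R_1)$ agree. Suppose that $(0,R_1,R_e)\in\mathcal R'$, with auxiliary variables
$(U,K)$. Let $U'$ be constant and $K'=(U,K)$. Then $I(K';Y|U')\ge I(K;Y|U)$ and
$H(Y|Z,U')=H(Y|Z)$, so the triple is in $\mathcal R^*$. The formula for $C_s^{(cf)}$
follows, and its maximum is attained because $\mathcal R^*$ is compact.

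(ii) Let $K=X$ be a uniform bit. Let $U$ be a copy of $X$ that is erased with
probability $\frac12$, independently of channel 2. Then $I(U;Z)=\frac14$ and
$I(K;Y|U)=H(Y|Z)=\frac12$, so $(\frac14,\frac12,\frac12)\in\mathcal R'$.

On the other hand, for every $p\in\mathcal P$ the erasures of channel 2 are independent
of $(U,Y)$. Hence
\[
I(U;Z)+H(Y|Z,U)=\tfrac12I(U;Y)+\tfrac12H(Y|U)=\tfrac12H(Y)\le\tfrac12 .
\]
By the converse part of Theorem~\ref{T1}, every achievable triple has
$R_0+R_e\le\frac12$. The triple above has $R_0+R_e=\frac34$.

\end{document}
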